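# What relations can be embedded by a translation in low dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dimension needed to represent an acyclic relation on $n$ entities by a single translation in Euclidean space, a question left open by Bhattacharjee and Dasgupta. A relation with a one-dimensional distance embedding can require translational dimension $\lfloor n/2\rfloor-1$, and polynomial dimension can be needed even when the distance embedding has constant robustness. For bounded degree the worst case is $\Theta(\log n)$, and it becomes polynomial once self-edges are checked. For bounded depth, the two kinds of embedding need the same dimension up to constants.

## 1 Introduction

*Translational embeddings* (Bordes et al., 2013) are among the simplest ways of storing a knowledge graph in a vector space. Each entity $u$ receives a point $\phi(u)$ and the relation receives a vector $z$, with the aim that

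$$u \text{ is related to } v \iff \phi(u)+z\approx\phi(v).$$

A more flexible scheme, the *distance embedding*, gives each entity one point for each of its two roles:

$$u \text{ is related to } v \iff \phi_{out}(u)\approx\phi_{in}(v).$$

Bhattacharjee and Dasgupta (2020) formalized both schemes, viewing a relation as a directed graph. They showed that distance embeddings capture every relation, while translations fail on directed cycles and succeed on every directed acyclic graph (dag). Their first open problem asks for a characterization of the least dimension in which a dag can be embedded by a translation.

We take up three questions.

1. Can their construction, which uses up to $n$ dimensions, be improved for dags that have low-dimensional distance embeddings?
2. Does it help if the distance embedding is also robust, or if the dag is sparse?
3. Their definition leaves self-edges unchecked. Does this affect the dimension?

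### 1.1 Related work

Our starting point is the following.

**Theorem 1 (Bhattacharjee and Dasgupta, 2020).** *Every dag has a translational embedding in which all nodes use the same threshold.*

Restricting to the span of $z$ and the differences $\phi(u)-\phi(v)$ shows that $n$ dimensions suffice. Qualitative limitations of translational models are well known (Kazemi and Poole, 2018). The only dimension lower bounds we know for dags, however, come from sign rank. Counting gives dags of sign rank $\Omega(n)$ (Alon et al., 1985), and Gokhale et al. (2026) obtain such bounds for reachability relations. These bounds apply equally to distance embeddings, so they cannot separate the two models. All our examples have constant sign rank.

More is known about *undirected* graphs represented by a single distance threshold. Complete bipartite graphs need linear dimension (Maehara, 1984). Bounded-degree graphs embed in dimension $O(\log n)$ (Frankl and Maehara, 1988), and the Poincaré inequality shows that expanders need this much (see Altschuler and Tikhomirov, 2025). For dot-product representations, Reiterman et al. (1989) give cubic graphs of unbounded dimension, and Lee et al. (2024) derive lower bounds from systems of non-acute vectors.

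These undirected lower bounds do not transfer to dags. If a complete bipartite graph, or a bipartite expander of bounded degree, is oriented from one side to the other, then its sign rank is bounded. By Theorem 8 below, so is its translational dimension.

### 1.2 Overview of results

We first show that Theorem 1 is nearly optimal on a very simple relation. There is a dag with a distance embedding on the line whose translational dimension is at least $\lfloor n/2\rfloor-1$, and at least $n-2$ if self-edges are checked (Theorem 7).

Any such example must have long paths. Translational dimension exceeds distance dimension by at most a factor proportional to the depth of the dag (Theorem 8). For bounded depth, this answers the open problem up to constant factors.

Our main results concern relations that are *reliably* embeddable, meaning that they have distance embeddings of low dimension and high robustness. We give dags with constant distance dimension and constant robustness whose translational dimension is $\Omega(n^{1/4}/\sqrt{\log n})$ (Theorem 13). A polynomial bound persists when a single distance embedding is both robust and one-dimensional (Corollary 17).

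For dags of bounded degree, the worst-case translational dimension is $\Theta(\log n)$. If self-edges are checked, it lies between $n^{1/6}$ and $n^{2/3}$, up to logarithmic factors (Theorems 9 and 14). Thus the convention on self-edges makes an exponential difference.

Finally, we show that the worst-case robustness of a translational embedding with a single threshold is $\Theta(1/n)$ (Theorem 18).

## 2 Translational embeddings

Throughout, $G=(V,E)$ is a dag on $n$ nodes, and $u\to v$ means $(u,v)\in E$. The degree of a node is its indegree plus its outdegree. Apart from the notion of strictness, the next two definitions are those of Bhattacharjee and Dasgupta.

**Definition 2.** A *translational embedding* of $G$ consists of a map $\phi:V\to\mathbb R^d$, a unit vector $z$, and thresholds $t_u\ge0$, such that for all $u\ne v$,

$$u\to v\iff\|\phi(v)-\phi(u)-z\|\le t_u.$$

It is *uniform* if the thresholds are equal, and *strict* if the equivalence also holds for $u=v$. Let $d_{tr}(G)$ be the least dimension of a translational embedding, and $d^*_{tr}(G)$ that of a strict one.

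**Definition 3.** A *distance embedding* consists of maps $\phi_{out},\phi_{in}:V\to\mathbb R^d$ and a threshold $t$ such that, for all $u,v$, we have $u\to v$ exactly when $\|\phi_{out}(u)-\phi_{in}(v)\|\le t$. It is *$\delta$-robust* if every non-edge has squared distance at least $(1+\delta)t^2$. The least dimension of a distance embedding is $d_{dist}(G)$.

The *sign rank* $d_{sign}(G)$ is the least rank of a matrix that is positive on edges and negative on all other ordered pairs. We will use the inequalities

$$d_{dist}(G)\le d_{sign}(G)\le d_{dist}(G)+2.\tag{1}$$

For the first, factor the matrix and normalize the vectors. For the second, expand $t^2+\epsilon-\|\phi_{out}(u)-\phi_{in}(v)\|^2$ with $\epsilon>0$ small.

It is convenient to replace the translation vector by a potential.

**Definition 4.** A *representation* of $G$ in $\mathbb R^d$ gives each node a point $x_v\in\mathbb R^d$ and real numbers $f_v,s_v$, such that for all $u\neq v$,

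$$u\to v\iff\|x_u-x_v\|^2\le f_v-f_u+s_u+s_v.\tag{2}$$

It is *strict* if (2) also holds for $u=v$, that is, if every $s_v$ is negative.

**Lemma 5.** *A translational embedding in $\mathbb R^d$ yields a representation in $\mathbb R^d$. A representation in $\mathbb R^d$ yields a translational embedding in $\mathbb R^{d+1}$, which is uniform if the $s_v$ are equal. Both conversions preserve strictness.*

*Proof.* In the first direction, take $x_v=\phi(v)$, $s_v=(t_v^2-1)/2$ and $f_v=2z\cdot\phi(v)-s_v$, and expand the square.

In the second, increase all $s_v$ by the same small amount, so that no pair has equality in (2). Let $z$ be the last coordinate direction, and put

$$\phi(v)=\big(\epsilon x_v,\ \epsilon^2(f_v+s_v)/2\big),\qquad t_v^2=1+2\epsilon^2s_v.$$

Then

$$\|\phi(v)-\phi(u)-z\|^2-t_u^2=\epsilon^2\big(\|x_u-x_v\|^2-(f_v-f_u+s_u+s_v)\big)+O(\epsilon^4),$$

which has the required sign for small $\epsilon$. ∎

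The next lemma underlies all our lower bounds on dimension. Part (a) is the calculation by which Bhattacharjee and Dasgupta exclude cycles. Part (b) is the exchange argument familiar from optimal transport.

**Lemma 6.** *In any representation of a dag:*

*(a) If $u\to v$, then $f_u<f_v$.*

*(b) Suppose $u\to v$ and $u'\to v'$, while $u\not\to v'$ and $u'\not\to v$. If the four nodes are distinct, or the representation is strict, then $(x_u-x_{u'})\cdot(x_v-x_{v'})>0$.*

*Proof.* For (a), compare (2) for the edge $(u,v)$ and the non-edge $(v,u)$. For (b), the right-hand sides of (2) have the same sum over the two edges as over the two non-edges. Hence

$$\|x_u-x_v\|^2+\|x_{u'}-x_{v'}\|^2<\|x_u-x_{v'}\|^2+\|x_{u'}-x_v\|^2,$$

which expands to the claim. ∎

As a first example, let $A_n$ be the dag on $\{1,\dots,n\}$ in which $i\to j$ when $j-i$ is positive and odd.

**Theorem 7.** *We have $d_{dist}(A_n)\le1$, whereas $d_{tr}(A_n)\ge\lfloor n/2\rfloor-1$ and $d^*_{tr}(A_n)\ge n-2$.*

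*Proof.* A distance embedding with $t=n$ is given by

$$\phi_{in}(j)=j+4n\cdot\mathbf 1[j\text{ odd}],\qquad\phi_{out}(i)=i+n+4n\cdot\mathbf 1[i\text{ even}].$$

Now take a representation in $\mathbb R^d$ and set $w_i=(-1)^i(x_{i+1}-x_i)$ for $i<n$. Let $i+2\le j<n$. If $j-i$ is odd, apply Lemma 6(b) to the edges $i\to j$ and $i+1\to j+1$. If it is even, use $i\to j+1$ and $i+1\to j$. In both cases $w_i\cdot w_j<0$. For a strict representation, the same argument covers $j=i+1$.

At most $d+1$ vectors in $\mathbb R^d$ can have pairwise negative dot products. Apply this to $w_1,w_3,\dots$ in general, and to all the $w_i$ in the strict case. ∎

## 3 Upper bounds

The embeddings constructed in this section are all uniform. We will use the vectors $b_i=e_1+\dots+e_{i-1}+\frac12e_i$, which satisfy

$$\|b_i-b_j\|^2=|i-j|-\tfrac12\qquad(i\ne j).\tag{3}$$

### 3.1 Shallow graphs

The *depth* of a dag is the largest number of nodes on a directed path.

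**Theorem 8.** *If $G$ has depth $h$, then*

$$\tfrac13d_{dist}(G)-2\ \le\ d_{tr}(G)\ \le\ d^*_{tr}(G)\ \le\ h\,(d_{dist}(G)+4)+1.$$

*Proof.* Label the nodes $1,\dots,n$. Given a representation in $\mathbb R^d$, the matrix

$$M_{uv}=f_v-f_u+s_u+s_v-\|x_u-x_v\|^2\tag{4}$$

has rank at most $d+2$. After a slight increase of the $s_v$, it has no zero entries and has the correct signs off the diagonal. Multiply each entry by $(u-v)^2-\frac12\operatorname{sign}(M_{uu})$. This makes the diagonal negative, preserves the other signs, and at most triples the rank. The first inequality now follows from (1).

For the last inequality, let $k=d_{sign}(G)$, and choose $L_u,R_v\in\mathbb R^k$ with $L_u\cdot R_v$ positive on edges and negative elsewhere. The *level* of $v$ is the number of nodes on a longest path ending at $v$. For $v$ of level $j$, define

$$y_v=\big(\underbrace{R_v,\dots,R_v}_{j-1},\ L_v-(j-1)R_v,\ 0,\dots,0\big)\in\mathbb R^{hk}.$$

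If $u$ has lower level than $v$, then $y_u\cdot y_v=L_u\cdot R_v$. Append one coordinate per level, used only by the nodes of that level, to make all norms equal. Then rescale so that $\|y_v\|^2=1/8$.

For $v$ of level $j$, put $x_v=(b_j,y_v)$, $f_v=j$ and $s_v=-1/8$. If $u$ has level $i<j$, then (3) gives

$$\|x_u-x_v\|^2=j-i-\tfrac14-2y_u\cdot y_v,$$

so (2) holds. If $i\ge j$, there is no edge and the threshold in (2) is negative. We thus have a strict representation in dimension $h(k+2)$. Apply Lemma 5 and (1). ∎

Since $A_n$ has depth $n$, the linear dependence on $h$ cannot be improved.

**Open problem 1.** *Are there dags of depth $h$ and distance dimension $r$ with translational dimension $\Omega(hr)$, when both parameters grow?*

### 3.2 Sparse graphs

**Theorem 9.** *Fix $\Delta\ge1$. If $G$ has maximum degree at most $\Delta$, then $d_{tr}(G)=O(\log n)$ and $d^*_{tr}(G)=O(n^{2/3}\log^{1/3}n)$.*

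*Proof.* We compress the construction behind Theorem 1, taking care that adjacent nodes stay at exactly equal distances.

Number the nodes in topological order. Add pendant edges to the underlying undirected graph until every original node has degree $\Delta$. Greedily color the edges with $2\Delta^2$ colors, so that two edges get different colors whenever they meet or are joined by an edge.

Give the colors mutually orthogonal subspaces of dimension $O(\log n)$. For each edge $e$, choose a unit vector $\xi_e$ in the subspace of its color, so that distinct edges have dot product at most $1/(2\Delta)$. Random vectors will do. Let $\psi_v=\sum_{e\ni v}\xi_e$. Then:

- $\|\psi_v\|^2=\Delta$.
- If $u,v$ are adjacent, then $\psi_u\cdot\psi_v=1$, so $\|\psi_u-\psi_v\|^2=2\Delta-2$.
- If $u\ne v$ are not adjacent, then $\psi_u\cdot\psi_v\le1/2$, so $\|\psi_u-\psi_v\|^2\ge2\Delta-1$.

Hence $x_v=\psi_v$, $f_v=v/n$, $s_v=\Delta-1$ is a representation. This proves the first bound.

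For the second, suppose that vectors $b_v'$ satisfy (3) up to an additive error of $1/(16\Delta)$. Put

$$x_v=(2\sqrt\Delta\,b_v',\ \psi_v),\qquad f_v=4\Delta v,\qquad s_v=-3/4.$$

For $u<v$, the quantity $\|x_u-x_v\|^2-(f_v-f_u)$ is at most $-7/4$ on edges and at least $-5/4$ on non-edges. For $u\ge v$, the threshold in (2) is negative. So this is a strict representation.

To obtain $b_v'$, we keep a coarse part of $b_v$ exactly and project the rest at random, as is done in estimates of widths (Kashin, 1977). Split the $n$ coordinates into $\lceil n/k\rceil$ intervals of length at most $k$. Let $P$ be the orthogonal projection onto vectors that are constant on each interval. Since $b_v$ is constant on all but one interval, $\|b_v-Pb_v\|^2\le k$.

Keep $Pb_v$, and apply the lemma of Johnson and Lindenstrauss (1984) to the residuals, with relative error $1/(64\Delta k)$ in squared distances. This gives the required accuracy in dimension $O(n/k+k^2\log n)$. Take $k=\lceil(n/\log n)^{1/3}\rceil$. ∎

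## 4 Lower bounds

In Theorem 7, a single pair of nodes was compared with every other pair. We now let a *cluster* of nodes play the role of one node, so that the comparisons can be shared among its members.

The difficulty is that the embedding chooses the sizes of the clusters. If many pairs of clusters are far apart relative to their sizes, Lemma 6 produces nearly orthogonal vectors. If not, the increments of the potential must grow geometrically along a long run of clusters, and the same lemma produces nearly obtuse vectors. Either outcome forces high dimension.

### 4.1 Chains of clusters

**Definition 10.** Let $K_1,\dots,K_N\subset\mathbb R^d$ be finite nonempty sets with weights $\tau_i>0$. Write $g_{ij}$ for the sum of $\tau_k$ over all $k$ strictly between $i$ and $j$. The sets form a *$\lambda$-chain* if the following hold.

**(A)** $\operatorname{diam}(K_i)^2\le\lambda\tau_i$ for all $i$.

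**(B)** If $i\ne i'$, $j\ne j'$ and $\max(i,i')<\min(j,j')$, then $(u-u')\cdot(v-v')>0$ for some $u\in K_i$, $u'\in K_{i'}$, $v\in K_j$, $v'\in K_{j'}$.

**(C)** For each ordered pair $i\ne j$ there are $u_{ij},p_{ij}\in K_i$ and $v_{ij},w_{ij}\in K_j$ such that

$$\|v_{ij}-u_{ij}\|^2\le\lambda(\tau_i+g_{ij}+\tau_j),\qquad\|v_{ij}-p_{ij}\|^2\ge g_{ij},$$

and $(u_{ik}-v_{ij})\cdot(v_{ik}-w_{ij})>0$ whenever $j$ lies strictly between $i$ and $k$.

**Theorem 11.** *For $\lambda,d\ge1$, every $\lambda$-chain in $\mathbb R^d$ has $N=O(\lambda d^3\log(2\lambda d))$.*

*Proof.* Put $m=5d$. We first note that $\mathbb R^d$ contains no $m$ unit vectors whose Gram matrix $\Gamma$ satisfies either

$$\text{(i) } |\Gamma_{ab}|\le1/\sqrt m\ \text{ for all }a\ne b,\qquad\text{or}\qquad\text{(ii) }\Gamma_{ab}\le1/m\ \text{ for all }a\ne b.$$

Indeed, the standard trace bound (see Alon, 2009) gives $\sum_{a,b}\Gamma_{ab}^2\ge m^2/d=5m$. Under (i), this sum is at most $2m$. Under (ii), the positive off-diagonal entries sum to at most $m$. Since $\sum_{a,b}\Gamma_{ab}\ge0$, the negative entries sum to at least $-2m$. Thus $\sum\Gamma_{ab}^2\le\sum|\Gamma_{ab}|\le4m$.

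Now set

$$\epsilon=\frac1{5\sqrt m},\quad\eta=\frac{\epsilon^2}\lambda,\quad\theta=\frac1{3m},\quad\Lambda=\frac{64\lambda}{\theta^2},\quad T=2+\left\lceil\frac{2\ln\Lambda}\eta\right\rceil,$$

so that $(1+\eta)^{T-2}\ge\Lambda$. Call indices $i\neq j$ *separated* if $\max(\tau_i,\tau_j)\le\eta g_{ij}$.

*Step 1: every interval of $2mT+1$ indices contains a separated pair.*

Suppose not, and let $i$ have the least weight in the interval. At least $mT$ indices of the interval lie on one side of $i$. This step uses only (A) and (C), which are invariant under reversing the order, so we may assume they lie to the right.

For each such index $j$ we have $\tau_j>\eta g_{ij}$, and hence $g_{ij}+\tau_j\ge(1+\eta)g_{ij}$. Also $g_{i,i+2}=\tau_{i+1}\ge\tau_i$. Writing $j_a=i+aT$ and $G_a=g_{ij_a}$ for $a=1,\dots,m$, we obtain

$$G_1\ge\Lambda\tau_i,\qquad G_{a+1}\ge\Lambda(G_a+\tau_{j_a}).$$

Place the origin at a point of $K_i$, and let $y_a=v_{ij_a}$. Every point of $K_i$ has norm at most $\sqrt{\lambda\tau_i}\le(\theta/8)\sqrt{G_a}$. By (C), it follows that $\|y_a\|\ge\sqrt{G_a}/2$.

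Fix $a<b$, and put $u=u_{ij_b}$ and $w=w_{ij_a}$. Then $\|u\|\le\theta\|y_a\|$. Passing from the origin to $w$ through $u_{ij_a}$ and $v_{ij_a}$ gives

$$\begin{aligned}\|w\|&\le\sqrt{\lambda\tau_i}+\sqrt{\lambda(\tau_i+G_a+\tau_{j_a})}+\sqrt{\lambda\tau_{j_a}}\\&\le4\sqrt{\lambda(G_a+\tau_{j_a})}\ \le\ \tfrac\theta2\sqrt{G_b}\ \le\ \theta\|y_b\|.\end{aligned}$$

By (C) we have $(u-y_a)\cdot(y_b-w)>0$, so

$$y_a\cdot y_b<u\cdot y_b+y_a\cdot w-u\cdot w\le3\theta\|y_a\|\|y_b\|.$$

The normalized $y_a$ therefore satisfy (ii), a contradiction.

*Step 2: $N<m(2mT+1)$.*

Otherwise, take $m$ disjoint intervals of length $2mT+1$, in increasing order, and a separated pair $i_a,j_a$ in each. Let $y_a=p_{i_aj_a}-v_{i_aj_a}$, so that $\|y_a\|^2\ge g_{i_aj_a}>0$. Both $K_{i_a}$ and $K_{j_a}$ have diameter at most $\epsilon\|y_a\|$. Every vector in $K_{i_a}-K_{j_a}$ is thus within $2\epsilon\|y_a\|$ of $y_a$.

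For $a<b$, apply (B) to the indices $(i_a,j_a,i_b,j_b)$ and then to $(i_a,j_a,j_b,i_b)$. The two inequalities give

$$|y_a\cdot y_b|\le(4\epsilon+4\epsilon^2)\|y_a\|\|y_b\|\le5\epsilon\|y_a\|\|y_b\|.$$

The normalized $y_a$ satisfy (i), again a contradiction. Since $T=O(\lambda d\log(2\lambda d))$, the theorem follows. ∎

### 4.2 Robustly embeddable graphs

Let $G[q]$ be the dag with $q$ copies of each node of $G$, and an edge from every copy of $u$ to every copy of $v$ whenever $u\to v$. It inherits every distance embedding of $G$, with the same robustness. For translations, duplicating nodes has the effect of checking self-edges.

**Lemma 12.** *If $G[q]$ has a representation in $\mathbb R^d$ with $d\le q-2$, then $G$ has a strict representation in $\mathbb R^d$.*

*Proof.* By Radon's theorem, the copies of each node $v$ carry two probability distributions $P_v,P_v'$, with disjoint supports, under which $x$ has the same mean $X_v$.

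Draw $a\sim P_u$ and $b\sim P_v'$ independently. Then $a\ne b$, even if $u=v$. With $M$ as in (4), the expectation of $M_{ab}$ is therefore nonnegative if $u\to v$, and negative otherwise.

This expectation has the form $\alpha_u+\beta_v-\|X_u-X_v\|^2$. Take points $X_v$, with $f_v=(\beta_v-\alpha_v)/2$ and $s_v=(\beta_v+\alpha_v)/2$. ∎

**Theorem 13.** *For infinitely many $n$, there is a dag $G$ on $n$ nodes that has $d_{dist}(G)\le9$ and admits a $1$-robust distance embedding, yet has $d_{tr}(G)=\Omega(n^{1/4}/\sqrt{\log n})$.*

*Proof.* Let $N$ be a large power of two. We define a dag $R_N$ with *hubs* $a_0,\dots,a_N$ and *ports* $(i,b,c)$. Here $0\le i<N$ is the group of the port, $b$ is one of the $\log_2N$ bit positions, and $c\in\{1,2\}$. There are two kinds of edges:

- For each port, $a_i\to(i,b,c)\to a_{i+1}$.
- For each $i<j$ and each $c$, a *link* $(i,b,c)\to(j,b,c)$, where $b$ is the most significant position in which $i$ and $j$ differ.

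No port is both the head of a link and the tail of a link, since bit $b$ of its group determines its role.

*Distance embeddings.* The edges of each kind split into complete bipartite graphs whose tail sets are disjoint and whose head sets are disjoint. For links, there is one such graph for each choice of $b$, $c$ and the bits above $b$. So there are integer labels with

$$u\to v\iff\alpha(u)=\alpha'(v)\ \text{ or }\ \beta(u)=\beta'(v).$$

The maps $\phi_{out}(u)=(e_{\alpha(u)},e_{\beta(u)})$ and $\phi_{in}(v)=(e_{\alpha'(v)},e_{\beta'(v)})$ give squared distance at most $2$ on edges and exactly $4$ elsewhere. This embedding is $1$-robust. Moreover, the matrix

$$\tfrac12-(\alpha(u)-\alpha'(v))^2(\beta(u)-\beta'(v))^2$$

has rank at most $9$, so $d_{dist}(R_N)\le9$ by (1).

*A chain.* Take a strict representation of $R_N$ in $\mathbb R^d$, and identify nodes with their points. Since every $s_v$ is negative, each edge $u\to v$ satisfies

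$$\|x_u-x_v\|^2\le f_v-f_u,\qquad s_u,s_v\ge f_u-f_v.\tag{5}$$

It follows that if $u\not\to v$, while $u\to u'$ and $v'\to v$, then

$$\|x_u-x_v\|^2>(f_v+s_v)-(f_u-s_u)\ge f_{v'}-f_{u'}.\tag{6}$$

Let $K_i$ consist of $a_i$, $a_{i+1}$ and the ports of group $i$. Let $\tau_i=f_{a_{i+1}}-f_{a_i}$, which is positive by Lemma 6(a). We check that these sets form a $4$-chain.

Any two nodes of $K_i$ are joined by at most two edges inside $K_i$, so (5) gives (A). For (B), apply Lemma 6(b) to the link from group $i$ to group $j$ with $c=1$ and the link from group $i'$ to group $j'$ with $c=2$.

For (C), let $u_{ij}$ and $v_{ij}$ be the endpoints, in groups $i$ and $j$, of the link between these groups with $c=1$. Put

$$(p_{ij},w_{ij})=\begin{cases}(a_i,\ a_{j+1})&\text{if }i<j,\\(a_{i+1},\ a_j)&\text{if }i>j.\end{cases}$$

The two distance bounds follow from (5) and (6). For the dot product, apply Lemma 6(b) to the edges $u_{ik}\to v_{ik}$ and $v_{ij}\to w_{ij}$ if $i<j<k$. If $k<j<i$, use $v_{ik}\to u_{ik}$ and $w_{ij}\to v_{ij}$. The two cross pairs are non-edges because $i\neq j$ and because $v_{ij}$ cannot be both a head and a tail of links.

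Theorem 11 now gives $d=\Omega((N/\log N)^{1/3})$.

Finally, let $q=\lceil(N/\log N)^{1/3}\rceil$ and $G=R_N[q]$. Lemmas 5 and 12 show that $d_{tr}(G)=\Omega(q)$. The number of nodes is $n=\Theta(qN\log N)=\Theta(q^4\log^2q)$. ∎

### 4.3 Graphs of degree three

**Theorem 14.** *There are two infinite families of dags, of maximum degree three and with $8$-robust distance embeddings into $\mathbb R$, such that*

*(a) in the first, $d^*_{tr}(G)=\Omega(n^{1/6}/\log n)$;*

*(b) in the second, $d_{tr}(G)=\Omega(\log n)$.*

Both families come from one construction. There is a constant $c_0>0$ such that, for every large even $M$, some cubic graph $Y$ on $M$ vertices has at least $c_0|S|$ edges leaving each set $S$ of at most $M/2$ vertices (Bollobás, 1988).

Given a large $N$ and an integer $\mu\ge1$, take $M=2\mu N$. The dag $H_{N,\mu}$ consists of a directed path $1\to2\to\dots\to n$, with $n=10MN$, together with some forward edges that we call *chords*. The path is divided into $N$ consecutive *blocks*. Each block is divided into $M$ consecutive *segments* of ten nodes, indexed by the vertices of $Y$. The chords are as follows.

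- Within each block, every edge of $Y$ gives a chord between the corresponding segments. These chords use positions $2,4,6$ of each segment, once each.
- For each $i<j$, there are $\mu$ *links* from block $i$ to block $j$. A link joins a segment of block $i$ to a segment of block $j$ by two chords, from position $8$ to position $8$ and from $9$ to $9$. No segment is used by two links.

The chords form a matching, so the maximum degree is three.

Each block, viewed as an undirected graph, is an expander. To see this, let $S$ contain at most half of its nodes, with $\partial$ edges of the block leaving $S$. Suppose $S$ contains $a$ whole segments and splits $a'$ others. Then $\partial\ge a'$ and $\partial\ge c_0a-3a'$, so

$$|S|\le10(a+a')\le10(1+4/c_0)\,\partial.\tag{7}$$

Fix a representation of $H_{N,\mu}$. Let $F_{i-1}$ be the value of $f$ at the first node of block $i$, let $F_N=f_n$, and put $\tau_i=F_i-F_{i-1}>0$. On block $i$, the values of $f$ lie in $[F_{i-1},F_i]$.

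A *$\lambda$-core* of block $i$ is a subset that omits fewer than $\mu/2$ of its nodes, whose image has squared diameter at most $\lambda\tau_i$, and on which $s_v\le\lambda\tau_i$. The next two lemmas are proved in the appendix.

**Lemma 15.** *If every block has a $\lambda$-core, with $\lambda\ge1$, then the images of the cores form a $2\lambda$-chain.*

**Lemma 16.** *There is a constant $c>0$ such that, for large $N$, in every representation of $H_{N,N}$ in dimension $d\le c\log N$, each block has an $O(\sqrt N)$-core.*

*Proof of Theorem 14.* Form the bipartite graph with an edge $\{u_{out},v_{in}\}$ for each $u\to v$. In $H_{N,\mu}$, the tail of a chord is never immediately followed by the head of a chord. Hence each chord $u\to v$ gives a connected component that is the path

$$(u+1)_{in},\quad u_{out},\quad v_{in},\quad(v-1)_{out}.$$

All other components have at most one edge. Place each component on consecutive integers, with distinct components at distance at least $3$, and take $t=1$. Non-edges have length at least $3$, so this distance embedding is $8$-robust.

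For (a), take $\mu=1$, so that $n=20N^2$. In a strict representation, the edges of block $i$ have length at most $\sqrt{\tau_i}$, by (5). By (7), each block has graph diameter $O(\log N)$. So each whole block is an $O(\log^2N)$-core. Lemma 15 and Theorem 11 give $N=O(d^3\log^3N)$ whenever $d\le N$. Thus $d=\Omega(N^{1/3}/\log N)$.

For (b), take $\mu=N$, so that $n=20N^3$. If $d\le c\log N$, then Lemmas 15 and 16 and Theorem 11 give $N=O(\sqrt N\log^4N)$. This is false for large $N$. ∎

**Corollary 17.** *For infinitely many $n$, there is a dag $G$ on $n$ nodes with an $8$-robust distance embedding into $\mathbb R$ and $d_{tr}(G)=\Omega(n^{1/7}/\log n)$.*

*Proof.* Take $G=H_{N,1}[q]$ with $q=\lceil N^{1/3}/\log N\rceil$, so that $n=20N^2q$. Lemma 12 and the proof of Theorem 14(a) give $d_{tr}(G)=\Omega(q)$. ∎

Theorem 14(b) matches Theorem 9. We do not know whether our polynomial exponents are sharp.

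**Open problem 2.** *What is the correct exponent, between $1/6$ and $2/3$, for strict embeddings of bounded-degree dags?*

## 5 Precision

Call a uniform translational embedding *$\delta$-robust* if $\|\phi(v)-\phi(u)-z\|^2\ge(1+\delta)t^2$ for all non-edges with $u\ne v$. The proof of Theorem 1 guarantees robustness of order $1/(n\Delta)$, where $\Delta$ is the maximum degree. The factor $\Delta$ can be removed, but the factor $n$ cannot.

**Theorem 18.** *Every dag on $n$ nodes has an $8/(9n)$-robust uniform translational embedding. For $n\ge4$, the path $1\to\dots\to n$ with the extra edge $1\to n$ has none with robustness above $24/(n-1)$.*

*Proof.* Order the nodes topologically, and let $A$ be the adjacency matrix of the underlying undirected graph. Choose vectors $\psi_i$ with Gram matrix $nI+A$. Put

$$\phi(i)=(e_1+\dots+e_i,\ \psi_i),\qquad z=\big(\tfrac12(e_1+\dots+e_n),\ 0\big).$$

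For $i\ne j$,

$$\|\phi(j)-\phi(i)-z\|^2=\tfrac{9n}4-2A_{ij}+2\max(i-j,0).$$

This equals $9n/4-2$ on edges and is at least $9n/4$ on non-edges. Rescaling to make $z$ a unit vector gives the first claim.

For the second, let $h_i=z\cdot\phi(i)$. The edges give $h_{i+1}-h_i\ge1-t$ and $h_n-h_1\le1+t$, which force $t\ge1/2$. Comparing each path edge with its reverse gives $4(h_{i+1}-h_i)\ge\delta t^2$. Summing, we get $(n-1)\delta\le4(1+t)/t^2\le24$. ∎

## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

D. J. Altschuler and K. Tikhomirov. Universal geometric non-embedding of random regular graphs. arXiv:2501.09142, 2025.

R. Bhattacharjee and S. Dasgupta. What relations are reliably embeddable in Euclidean space? *ALT*, PMLR 117:174–195, 2020. arXiv:1903.05347.

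B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.

A. Bordes, N. Usunier, A. García-Durán, J. Weston, and O. Yakhnenko. Translating embeddings for modeling multi-relational data. *NIPS*, 2013.

P. Frankl and H. Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *Journal of Combinatorial Theory B*, 44, 1988.

P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, and H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11, 1977.

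S. M. Kazemi and D. Poole. SimplE embedding for link prediction in knowledge graphs. *NeurIPS*, 2018.

S. H. Lee, Q. Zhang, and R. Kondor. Sign rank limitations for inner product graph decoders. arXiv:2402.06662, 2024.

H. Maehara. Space graphs and sphericity. *Discrete Applied Mathematics*, 7, 1984.

G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *Journal of the ACM*, 44, 1997.

J. Reiterman, V. Rödl, and E. Šiňajová. Embeddings of graphs in Euclidean spaces. *Discrete & Computational Geometry*, 4, 1989.

## Appendix A. Proofs of selected results

### A.1 Proof of Lemma 15

Let $K_i$ be the core of block $i$, and identify nodes with their points. Condition (A) holds by definition.

For each $i<j$, the two cores together omit fewer than $\mu$ nodes. So some link from block $i$ to block $j$ has both of its segments inside the cores. Fix such a link, with chords $u\to v$ and $u+1\to v+1$.

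Every neighbor of these four nodes lies in block $i$ or block $j$. Lemma 6(b) therefore applies to either chord together with any edge that avoids both blocks. This gives (B).

For (C), the path edges give

$$s_u+s_{u+1}\ge f_u-f_{u+1},\qquad s_v+s_{v+1}\ge f_v-f_{v+1}.$$

Adding the conditions for the non-edges $(u,v+1)$ and $(u+1,v)$, we find

$$\|x_u-x_{v+1}\|^2+\|x_{u+1}-x_v\|^2>2(f_v-f_{u+1})\ge2g_{ij}.$$

So one of these non-edges, say $(a,b)$, has squared length at least $g_{ij}$. Define

- $v_{ij}=b$, $p_{ij}=a$, $w_{ij}=b+1$, and $u_{ij}$ the tail of the chord entering $b$;
- $v_{ji}=a$, $p_{ji}=b$, $w_{ji}=a-1$, and $u_{ji}$ the head of the chord leaving $a$.

All these nodes lie in the two segments of the link, and hence in the cores. By (2), each of the two chords has squared length at most

$$(\tau_i+g_{ij}+\tau_j)+\lambda\tau_i+\lambda\tau_j\le2\lambda(\tau_i+g_{ij}+\tau_j).$$

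Finally, let $j$ lie strictly between any two indices $i$ and $k$. Apply Lemma 6(b) to $u_{ik}\to v_{ik}$ and $v_{ij}\to w_{ij}$ if $i<k$, and to $v_{ik}\to u_{ik}$ and $w_{ij}\to v_{ij}$ if $k<i$. In both cases the second edge lies inside block $j$, and we obtain $(u_{ik}-v_{ij})\cdot(v_{ik}-w_{ij})>0$. ∎

### A.2 Proof of Lemma 16

Without strictness, the $s_v$ may be large, and edges may be arbitrarily long. We show that few long edges touch any given ball, by a packing argument in the spirit of Miller et al. (1997). Expansion then confines almost all of a block to a small ball.

Fix a block, viewed as an undirected graph. It has $\nu=20N^2$ nodes, and we write $\tau$ for its weight. By (2), distinct nodes $u,v$ of the block satisfy

$$\begin{aligned}\|x_u-x_v\|^2&\le s_u+s_v+\tau&&\text{if they are adjacent,}\\\|x_u-x_v\|^2&>s_u+s_v&&\text{otherwise.}\end{aligned}\tag{8}$$

By (7), there is an absolute constant $\kappa\in(0,1/2)$ such that at least $6\kappa|S|$ edges leave any set $S$ of at most $\nu/2$ nodes. Cheeger's inequality (see Hoory et al., 2006) then gives an absolute constant $C$ such that any vectors $y_v$, with mean $\bar y$, satisfy

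$$\sum_v\|y_v-\bar y\|^2\le C\sum_{\text{edges }uv}\|y_u-y_v\|^2.\tag{9}$$

Put

$$\theta=\min\Big(\frac\kappa8,\sqrt{\frac\kappa{16C}}\Big),\qquad\rho_0=\frac{10\sqrt\tau}\theta,\qquad Q=13\Big(\frac{500}\theta\Big)^d.$$

Choose $c$ so that $d\le c\log N$ implies $Q\le\sqrt N$ for large $N$. All balls below are closed.

*Step 1: for $\rho\ge\rho_0$, at most $Q$ edges of length at least $\theta\rho$ have an endpoint in any given ball of radius $4\rho$.*

Let $L=\theta\rho$, so that $\tau\le L^2/100$. Cover the ball by $(1+160/\theta)^d$ balls of radius $L/20$. Consider the edges of length at least $L$ with an endpoint in one fixed small ball. Since degrees are at most three, a greedy choice finds an induced matching containing at least $1/13$ of them.

Let $uv$ and $u'v'$ belong to this matching, with $u,u'$ in the small ball. By (8),

$$\|x_u-x_{u'}\|^2+\|x_v-x_{v'}\|^2>\|x_u-x_v\|^2+\|x_{u'}-x_{v'}\|^2-2\tau.$$

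With $a=x_v-x_u$, $a'=x_{v'}-x_{u'}$ and $w=x_u-x_{u'}$, this reads

$$a\cdot a'<\|w\|^2+w\cdot(a-a')+\tau.$$

Since $\|w\|\le L/10$ and $\|a\|,\|a'\|\ge L$, the right-hand side is less than $\frac12\|a\|\|a'\|$. The directions of the matching edges are thus unit vectors at pairwise distance greater than $1$, and there are at most $3^d$ of them. Finally, $13\cdot3^d(1+160/\theta)^d\le Q$.

*Step 2: growing a ball.*

Fix a center, and let $m(\rho)$ be the number of nodes outside the ball of radius $\rho$. Suppose $\rho\ge\rho_0$ and $m(\rho)\le\nu/2$. At least $6\kappa\,m(\rho)$ edges leave the ball, and all but $Q$ of them end within radius $(1+\theta)\rho$. These edges reach at least $(6\kappa\,m(\rho)-Q)/3$ new nodes. Hence

$$m((1+\theta)\rho)\le\max\Big((1-\kappa)\,m(\rho),\ \frac Q{3\kappa}\Big).\tag{10}$$

*Step 3: some ball of radius $\rho_0$ contains at least half the nodes.*

Take a smallest ball containing at least half the nodes. Place the origin at its center, and suppose its radius $\rho$ exceeds $\rho_0$. By (10), for large $N$, at least $(1+\kappa)\nu/2$ nodes lie within distance $2\rho$ of the origin.

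Define

$$\pi(x)=\begin{cases}x&\text{if }\|x\|\le2\rho,\\(4\rho-\|x\|)\,x/\|x\|&\text{if }2\rho\le\|x\|\le4\rho,\\0&\text{if }\|x\|\ge4\rho.\end{cases}$$

This map is $1$-Lipschitz, and its values have norm at most $2\rho$. Put $y_v=\pi(x_v)$. Edges with both endpoints beyond radius $4\rho$ are collapsed. So Step 1 gives, for large $N$,

$$\sum_{\text{edges }uv}\|y_u-y_v\|^2\le\tfrac32\nu\theta^2\rho^2+16Q\rho^2\le2\nu\theta^2\rho^2.$$

By (9) and Markov's inequality, at most $8C\theta^2\nu\le\kappa\nu/2$ nodes have $\|y_v-\bar y\|>\rho/2$. Since $y_v=x_v$ for at least $(1+\kappa)\nu/2$ nodes, the ball of radius $\rho/2$ around $\bar y$ contains at least half the nodes. This contradicts the choice of $\rho$.

*Step 4: the core.*

Starting from the ball of Step 3, apply (10) a total of $k=\lceil(\ln\nu)/\kappa\rceil$ times. The resulting ball omits at most $Q/(3\kappa)$ nodes, and its radius is $(1+\theta)^k\rho_0\le2\nu^{1/8}\rho_0$. Its squared diameter is therefore at most $\lambda\tau$, where

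$$\lambda=1600\,\nu^{1/4}/\theta^2=O(\sqrt N).$$

By (8), any two nodes in this ball with $s_v>\lambda\tau$ are adjacent, so there are at most four such nodes. Discard them. The remaining set omits at most $Q/(3\kappa)+4<N/2$ nodes of the block, and is a $\lambda$-core. ∎
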